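# A Short Proof of the Sample Complexity of Robust Bandit Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Liu (2026) give two adaptive strategies for bandit multiple testing under Huber contamination, each with a theorem on its false discovery rate and sample complexity. This paper gives a short, self-contained analysis that never examines how the arms are adaptively chosen. One moment bound and Markov's inequality show that, with probability at least $1-\delta^3/16$, the very first rejection set already contains every positive arm. For the e-process-based strategy, this proves their theorem in full, with a smaller bound and with a variance bound in place of sub-Gaussianity. For the mean-based strategy, the same argument gives the exact sample complexity. It also shows that the bound stated for that strategy fails when all samples are counted.

## 1 Introduction

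Suppose that $K$ treatments are compared with a baseline, one measurement at a time, and that each measurement is replaced by an outlier with probability $\varepsilon$. The experimenter wants to find nearly all effective treatments quickly, while keeping the false discovery rate (FDR) small throughout. Zhou and Liu (2026) propose two strategies for this task. Both begin by sampling every arm equally often and then switch to an adaptive rule.

In this paper, we observe that under their hypotheses the uniform phase does all the work. The guarantees therefore follow from estimating one expectation per arm at one deterministic time.

### 1.1 Problem Statement

Arm $i\in[K]$ has a clean reward distribution $\mathbb P_i$ with mean $\mu_i$ and an arbitrary outlier distribution $\mathbb Q_i$. Let $\mathcal F_t$ be the history after $t$ pulls, with any internal randomness included in $\mathcal F_0$. In round $t$, the player pulls an $\mathcal F_{t-1}$-measurable arm $A_t$. Given $\mathcal F_{t-1}$, the observation $R_t$ has law $\tilde{\mathbb P}_{A_t}$, where

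$$\tilde{\mathbb P}_i=(1-\varepsilon)\mathbb P_i+\varepsilon\mathbb Q_i .$$

A known threshold $\mu_0$ splits the arms into null arms $\mathcal H_0=\{i:\mu_i\le\mu_0\}$ and positive arms $\mathcal H_1=\{i:\mu_i>\mu_0\}$. After round $t$, the player holds a rejection set $\mathcal S_t\subseteq[K]$. Fix $\delta\in(0,1)$. Statements about the true positive rate (TPR) assume $\mathcal H_1\neq\emptyset$.

**Definition 1** (Error Rates).

$$\mathrm{FDR}(\mathcal S_t)=\mathbb E\left[\frac{|\mathcal S_t\cap\mathcal H_0|}{|\mathcal S_t|\vee1}\right],\qquad \mathrm{TPR}(\mathcal S_t)=\mathbb E\left[\frac{|\mathcal S_t\cap\mathcal H_1|}{|\mathcal H_1|}\right].$$

**Definition 2** (Sample Complexity). Consider a strategy that keeps the FDR at most $\delta$ at all times. Its sample complexity on an instance is the least $T$ such that $\mathrm{TPR}(\mathcal S_t)\ge1-\delta$ for every $t\ge T$.

Our contributions are the following.

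- We prove one guarantee that holds whichever unrejected arms are pulled after the uniform phase (Theorem 3).
- We deduce Theorem 8 of Zhou and Liu (2026), on the e-process-based strategy, in a stronger form (Theorem 4).
- We correct their Theorem 6, on the mean-based strategy (Theorem 6 and Proposition 7).

### 1.2 Related Work

**Bandit Multiple Testing.** The formulation above, without contamination, is due to Jamieson and Jain (2018). Xu, Wang, and Ramdas (2021) show that applying the e-BH procedure of Wang and Ramdas (2022) to e-processes controls the FDR under any sampling rule. Our FDR argument is theirs and is repeated only for completeness. Lin et al. (2026) bound the sample complexity of a posterior sampling rule. Their Proposition 3.1 records that discoveries persist if rejected arms are no longer sampled, and we use an immediate special case of this observation.

The closest work is Zhou and Liu (2026), and we know of no other proof of its theorems. Its proofs are deferred to an appendix that is absent from the version available to us. We therefore describe the simplification by listing the tools that are avoided (Remark 5), without a line-by-line comparison.

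**Robust Statistics.** The influence function used below comes from Catoni (2012), as does the device of bounding its exponential moment at an incorrect value of the mean. Wang and Ramdas (2023) introduce the robust supermartingale and discuss its use as a test. The first half of our Proposition 1 is essentially their Lemma 3. Their Theorem 2 bounds the width of a confidence sequence by $28\sigma\sqrt\varepsilon$, under the same conditions on $\varepsilon$ and $\lambda$ as here. The second half of Proposition 1 replaces such a width analysis by evaluating Catoni's bound at a single point. Controlling a type-II error through a negative moment is the classical Chernoff method; see Forré (2026) for a study of the type-II error of test supermartingales.

## 2 Algorithm

This section recalls the procedures of Zhou and Liu (2026).

### 2.1 False Discovery Rate Control

**The e-BH Procedure.** Given $e_1,\dots,e_K$, with decreasing rearrangement $e_{[1]}\ge\dots\ge e_{[K]}$, let $k^*$ be the largest $k$ with $e_{[k]}\ge K/(\delta k)$. The procedure returns $\mathcal S=\{i:e_i\ge e_{[k^*]}\}$, or $\emptyset$ if there is no such $k$. It satisfies

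$$e_i\ge\frac K\delta\quad\Longrightarrow\quad i\in\mathcal S\quad\Longrightarrow\quad e_i\ge\frac{K}{\delta|\mathcal S|}.\tag{1}$$

The first implication holds because $e_i=e_{[k]}\ge K/\delta$ forces $k\le k^*$. The second holds because $|\mathcal S|\ge k^*$.

**Robust Test Supermartingale.** Let $q(x)=1+x+x^2/2$. The exponential of Catoni's influence function is

$$\psi(x)=\begin{cases}1/2,&x<-1,\\ q(x),&-1\le x\le0,\\ 1/\psi(-x),&x>0.\end{cases}$$

This function is nondecreasing, and

$$\tfrac12\le\psi(x)\le2,\qquad \psi(-x)=1/\psi(x),\qquad \psi(x)\le q(x).\tag{2}$$

For the last inequality, use $q\ge1/2$ when $x<-1$, the identity $q(x)q(-x)=1+x^4/4$ when $0<x\le1$, and $q>2$ when $x>1$.

For a known $\sigma>0$, set

$$\lambda=\frac{\sqrt\varepsilon}{2\sigma},\qquad D=1+\frac{\lambda^2\sigma^2}{2}+\frac{3\varepsilon}{2}=1+\frac{13\varepsilon}{8}.$$

The e-value of arm $i$ at time $t$ is

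$$E_{i,t}=\prod_{s\le t:\,A_s=i}f(R_s),\qquad f(r)=\frac{\psi(\lambda(r-\mu_0))}{D}.\tag{3}$$

The following estimate is proved in Appendix A.

**Proposition 1.** *Let $0<\varepsilon\le1/7$, let $\mathbb P_i$ have variance at most $\sigma^2$, and let $R\sim\tilde{\mathbb P}_i$.*

*(a) If $\mu_i\le\mu_0$, then $\mathbb E[f(R)]\le1$.*

*(b) If $\mu_i\ge\mu_0+14\sigma\sqrt\varepsilon$, then $\mathbb E[1/f(R)]\le e^{-\varepsilon/2}$.*

### 2.2 Sampling Strategies

A strategy *reports* at time $t$ if it sets $\mathcal S_t$ to the output of e-BH on $(E_{1,t},\dots,E_{K,t})$. At other times $\mathcal S_t=\mathcal S_{t-1}$, and $\mathcal S_0=\emptyset$. If all arms are rejected, sampling ends and all quantities keep their values.

**Mean-based Strategy** (their Algorithm 1). Let

$$n(s)=\left\lceil \frac{4s}{\varepsilon^{2}}\log\frac{K\pi^2s^2}{3\delta}\right\rceil .$$

Each arm is first pulled $n(1)$ times. Each iteration then selects an unrejected arm using trimmed means, raises its sample count from the current $n(s)$ to $n(s+1)$, and reports. The first report comes after $Kn(1)+n(2)-n(1)$ pulls.

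**E-process-based Strategy** (their Algorithm 2). Let

$$B=\left\lceil \frac4\varepsilon\log\frac{4K}{\delta^2}\right\rceil .$$

Each arm is first pulled $B$ times. Every later round pulls an unrejected arm with the largest e-value and reports. The first report comes after $KB+1$ pulls.

## 3 Theoretical Guarantees

All results in this section are proved in Appendix B.

**Assumption 2.** We have $0<\varepsilon\le1/7$, every $\mathbb P_i$ has variance at most $\sigma^2$, and $\mu_i\ge\mu_0+14\sigma\sqrt\varepsilon$ for every $i\in\mathcal H_1$.

Zhou and Liu (2026) assume the same range of $\varepsilon$, the strict form of the same gap, and $\sigma$-sub-Gaussian arms. Their hypotheses imply ours. Indeed, a $\sigma$-sub-Gaussian $X$ satisfies

$$1+u^2\operatorname{Var}(X)/2\le\mathbb E\cosh(u(X-\mathbb EX))\le e^{\sigma^2u^2/2},$$

and letting $u\to0$ gives $\operatorname{Var}(X)\le\sigma^2$.

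**Theorem 3** (The First Report Suffices). *Under Assumption 2, consider any strategy that never pulls a currently rejected arm. Suppose its first report is at a deterministic time $\tau$, by which every arm has been pulled at least $B$ times. Then $\mathrm{FDR}(\mathcal S_t)\le\delta$ for all $t$, and*

$$\Pr\big(\mathcal H_1\subseteq\mathcal S_t\text{ for all }t\ge\tau\big)\ge1-\frac{\delta^3}{16}.\tag{4}$$

*In particular, $\mathrm{TPR}(\mathcal S_t)\ge1-\delta^3/16$ for all $t\ge\tau$, and the sample complexity is exactly $\tau$.*

**Theorem 4** (E-process-based Strategy). *Under Assumption 2, the e-process-based strategy satisfies all conclusions of Theorem 3 with*

$$\tau=KB+1\le4K\varepsilon^{-1}\log\frac{4K}{\delta^2}+2K.$$

**Remark 5.** Theorem 8 of Zhou and Liu (2026) asserts FDR control at all times. It also asserts that, with probability at least $1-\delta$, there is a time

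$$T\le4K\varepsilon^{-1}\log\frac{4K}{\delta^2}+4|\mathcal H_1|\varepsilon^{-1}\log\frac{4|\mathcal H_1|}{\delta^2}+4K\varepsilon^{-1}\tag{5}$$

from which onward the TPR is at least $1-\delta$. Theorem 4 gives this with a deterministic $T$ and without the middle term. The proof needs no count of adaptive pulls, confidence sequence, maximal inequality, or optional stopping theorem.

**Theorem 6** (Mean-based Strategy). *Under Assumption 2, the mean-based strategy satisfies all conclusions of Theorem 3 with $\tau=Kn(1)+n(2)-n(1)$.*

This result uses no property of the trimmed mean. Theorem 6 of Zhou and Liu (2026) assumes in addition that $\Delta_i:=\min_{j\in\mathcal H_1}\mu_j-\mu_i-2U>0$ for $i\in\mathcal H_0$, where $U=U(\sigma,\varepsilon)\ge0$ is their bias term for the trimmed mean. It asserts that, with probability at least $1-2\delta$, the TPR is at least $1-\delta$ from a time

$$T\le\sum_{i\in\mathcal H_0}\frac{2\sigma^2}{\Delta_i^2(1-\varepsilon)^2}\left(\log\frac{K\pi^2}{12\delta}+4\log\frac{\varepsilon\sigma}{\Delta_i(1-\varepsilon)}\right)+\frac{8\sqrt3}{\pi\varepsilon^2}\left(|\mathcal H_1|\log\frac{4|\mathcal H_1|}{\delta^2}+K\right).\tag{6}$$

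This bound can be smaller than the length of the uniform phase.

**Proposition 7.** *If $T$ counts all pulls, the assertion (6) is false. If $T$ counts iterations after the uniform phase, it is true, with $T=1$.*

## 4 Extensions

We have read each report as using the current values (3) of all arms. The pseudocode of the e-process-based strategy can also be read as refreshing only the arm just pulled. Under that reading, an arm keeps the stored value $1$ until its first pull after round $KB$, and has the value (3) from then on. The bound (5) holds for this variant as well, as shown in Appendix C.

**Proposition 8.** *Under Assumption 2, this variant has $\mathrm{FDR}(\mathcal S_t)\le\delta$ for all $t$. With probability at least $1-\delta^2/4$, it satisfies $\mathcal H_1\subseteq\mathcal S_t$ for all $t\ge K(B+1)$, where $K(B+1)\le4K\varepsilon^{-1}\log(4K/\delta^2)+2K$.*

## 5 Conclusion

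One moment inequality controls both the e-values of the null arms and the reciprocal e-values of the positive arms. The former gives FDR control, and the latter shows that the first report finds all positive arms with high probability. To prove a benefit from adaptive sampling in this model, one would need a shorter uniform phase or a smaller gap.

## Appendix A: Proof of Proposition 1

Put $(s,a)=(1,0)$ in case (a) and $(s,a)=(-1,7\varepsilon)$ in case (b). In both cases $s\lambda(\mu_i-\mu_0)\le-a$. For $X\sim\mathbb P_i$, the variable $Y=s\lambda(X-\mu_i)$ satisfies $\mathbb EY=0$ and $\mathbb EY^2\le\varepsilon/4$.

Since $\psi$ takes values in $[1/2,2]$, contamination raises its expectation by at most $3\varepsilon/2$. Monotonicity and $\psi\le q$ then give

$$\mathbb E\,\psi(s\lambda(R-\mu_0))\le\mathbb E\,\psi(Y-a)+\frac{3\varepsilon}2\le D-a+\frac{a^2}2 .$$

In case (a), divide by $D$. In case (b), (2) gives $1/f(R)=D\,\psi(-\lambda(R-\mu_0))$, so

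$$\mathbb E\frac1{f(R)}\le\Big(1+\frac{13\varepsilon}8\Big)\Big(1-\frac{43\varepsilon}8+\frac{49\varepsilon^2}2\Big)\le1-\frac{15\varepsilon}4+16\varepsilon^2+40\varepsilon^3\le1-\frac\varepsilon2\le e^{-\varepsilon/2}.$$

The third inequality uses $\varepsilon\le1/7$ and $\frac{16}7+\frac{40}{49}<\frac{13}4$. ∎

## Appendix B: Proofs for Section 3

**Proof of Theorem 3.** Let $N_i(t)$ be the number of pulls of arm $i$ up to time $t$. Round $t$ multiplies $E_{i,t-1}$ by $f(R_t)$ if $A_t=i$ and leaves it unchanged otherwise. Conditioning on $\mathcal F_{t-1}$ and applying Proposition 1, we obtain by induction on $t$

$$\mathbb E[E_{i,t}]\le1\quad(i\in\mathcal H_0),\qquad \mathbb E\big[e^{\varepsilon N_i(t)/2}/E_{i,t}\big]\le1\quad(i\in\mathcal H_1).\tag{7}$$

*False discoveries.* No arm of $\mathcal S_t$ has been pulled since the latest report. By (1), each $i\in\mathcal S_t$ therefore has $1/|\mathcal S_t|\le\delta E_{i,t}/K$. Hence

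$$\mathrm{FDR}(\mathcal S_t)\le\frac\delta K\sum_{i\in\mathcal H_0}\mathbb E[E_{i,t}]\le\delta .$$

*True discoveries.* Let $i\in\mathcal H_1$. Since $N_i(\tau)\ge B$, Markov's inequality and (7) give

$$\Pr\Big(E_{i,\tau}<\frac K\delta\Big)\le\frac K\delta\,\mathbb E\frac1{E_{i,\tau}}\le\frac K\delta\,e^{-\varepsilon B/2}\le\frac K\delta\Big(\frac{\delta^2}{4K}\Big)^2=\frac{\delta^3}{16K}.$$

By (1), an arm with $E_{i,\tau}\ge K/\delta$ is rejected at time $\tau$. It is not pulled while rejected, so it keeps its e-value and is rejected at every later report. A union bound over $\mathcal H_1$ gives (4). Finally, $\mathcal S_t=\emptyset$ for $t<\tau$, so the sample complexity equals $\tau$. ∎

**Proof of Theorems 4 and 6.** The e-process-based strategy meets the conditions of Theorem 3 by definition, and the bound on $\tau$ follows from $\lceil x\rceil\le x+1$. The mean-based strategy meets them because

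$$n(1)\ge8\varepsilon^{-1}\log\frac{3K}{\delta}\ge4\varepsilon^{-1}\log\frac{4K}{\delta^2},$$

so that the integer $n(1)$ is at least $B$. ∎

**Proof of Proposition 7.** Take $K=10$, $\delta=1/4$, $\varepsilon=1/7$, $\sigma=1$ and $\mu_0=0$. Let $\mathbb P_1=\mathcal N(6+2U,1)$ and $\mathbb P_i=\mathcal N(0,1)$ for $i\ge2$, with arbitrary $\mathbb Q_i$. All hypotheses hold, since $6>14/\sqrt7$ and $\Delta_i=6$.

Each summand in (6) is negative, because $\log(10\pi^2/3)<4\log36$. The right side of (6) is thus less than

$$\frac{392\sqrt3}{\pi}(\log64+10)<3100.$$

The uniform phase alone takes $Kn(1)=9570$ pulls. So $\mathcal S_{3100}=\emptyset$ surely, and its TPR is $0$.

For the second claim, Theorem 6 shows that one iteration suffices. It remains to check that the right side of (6) is always at least $1$. Put

$$u_i=\Big(\frac{\varepsilon\sigma}{\Delta_i(1-\varepsilon)}\Big)^2,\qquad c=\pi\sqrt{\frac K{12\delta}}\ge\frac\pi{\sqrt{12}}.$$

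Since $x\log x\ge-1$, the $i$th summand is

$$\frac{4u_i\log(cu_i)}{\varepsilon^{2}}\ge-\frac{4}{c\,\varepsilon^2}\ge-\frac{8\sqrt3}{\pi\varepsilon^2}.$$

There are at most $K-1$ summands, so the right side of (6) is at least $8\sqrt3/(\pi\varepsilon^2)>1$. ∎

## Appendix C: Proof of Proposition 8

By (1), a rejected arm has a stored value greater than $1$, and this value must therefore be $E_{i,t}$. The FDR argument of Appendix B applies unchanged.

Draw the rewards of each arm in advance, and let $W_i$ be the product of $f$ over the first $B+1$ rewards of arm $i$. For $i\in\mathcal H_1$, Proposition 1(b) and Markov's inequality give $\Pr(W_i<K/\delta)\le\delta^3/(16K)$ as before. For $i\in\mathcal H_0$, the calculation in Appendix A bounds the clean expectation of $\psi$ by $1+\varepsilon/8$. Since $\psi\le2$,

$$\mathbb E f(R)\le\frac{(1-\varepsilon)(1+\varepsilon/8)+2\varepsilon}{D}\le1-\frac{\varepsilon}{2D}\le e^{-\varepsilon/4}.$$

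Hence $\Pr(W_i\ge1)\le e^{-\varepsilon B/4}\le\delta^2/(4K)$.

With probability at least $1-\delta^2/4$, none of these $K$ events occurs. In that case, the first refresh of a positive arm rejects it permanently, and the first refresh of a null arm leaves its value below $1$. Unrefreshed arms have value $1$ and are unrejected, so the strategy pulls one of them as long as any remain. After $K$ adaptive rounds, every arm has been refreshed and every positive arm is rejected. ∎
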